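# An Elementary Proof of the Inexact Tikhonov Theorem for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable pseudomonotone equilibrium problem on a closed convex set in a Hilbert space, whose bifunction is weakly upper semicontinuous in the first variable and convex and lower semicontinuous in the second. Hung and Muu proved that its Tikhonov subproblems are solvable. They also proved that approximate solutions converge strongly to the solution nearest the guess point when the regularization parameter tends to zero and the tolerance tends to zero faster. We give a short self-contained proof in which the connectedness of an interval replaces the Ky Fan inequality. No fixed point theorem is used. Solvability and strong convergence remain true under upper semicontinuity in norm.

*2020 Mathematics Subject Classification.* 47J20, 49J40, 90C33.

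*Key words.* Pseudomonotone bifunction, Tikhonov regularization, proximal point method, elementary proof.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem $EP(K,f)$ is

$$\text{find } x\in K \text{ such that } f(x,y)\ge 0\quad\forall y\in K.$$

We write $S$ for its solution set. Tikhonov regularization adds to $f$ the term $\varepsilon\langle x-x^g,y-x\rangle$, where $\varepsilon>0$ and $x^g\in K$ is a guess point. If $f$ is only pseudomonotone, the sum need not be pseudomonotone, so even the solvability of the regularized problem needs an argument.

Pseudomonotone variational inequalities were regularized in [17], and pseudomonotone equilibrium problems in $\mathbb R^n$ in [9]. The inexact theorem in Hilbert space is due to Hung and Muu [10, Theorem 3.4]; see [1, 5] for later developments. Their proof obtains solvability from a coercive existence theorem for bifunctions with no monotonicity, quoted from [3]. That result is a form of the Ky Fan inequality [6] and contains Brouwer's fixed point theorem. Convergence is then obtained from explicit ball estimates, an existence and uniqueness theorem for strongly monotone problems, the convexity of $S$, and uniform convexity. Iusem and Sosa [12] obtain solvability by restoring monotonicity, which requires an extra hypothesis on $f$ and a sufficiently large parameter.

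Our proof needs none of these results. We solve the *unregularized* problem on the ball of radius $r$ about $x^g$, where pseudomonotonicity is still available. As $r$ grows, the solutions trace a continuous curve from $x^g$ to the nearest point of $S$. At a point of the curve that does not solve the regularized problem, the improving points lie either all outside the ball or all inside it. The second case cannot occur at the start of the curve, and the first cannot occur at the end. By connectedness, some point of the curve is a solution. Convergence then takes a few lines.

Several ingredients are borrowed, although we prove each of them.

- Proposition 2.2 is a case of the elementary KKM principle for convex sets of Granas and Lassonde [8] (see also [2]), and its proof adapts their minimization argument.
- Lemma 3.1 a) combines Minty's segment argument [14] with truncation to balls, as in [11].
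- Inequality (4) is from [10], and the convergence step is a form of Browder's argument [4].
- The proximal point proof uses the techniques of [10, 17] and Opial's argument [15].

The closest precedents in spirit are the proofs, without fixed point theorems, that economic equilibria exist under the weak axiom of revealed preference or a variant of it [7, 13, 16]. Our contribution is the use of the curve to solve the regularized problem and to locate its approximate solutions. We have not found this in the literature.

Section 2 contains the hypotheses and one finite-dimensional fact. Section 3 proves the Tikhonov theorem, weakens its continuity hypothesis, and derives the proximal point theorem of [10].

## 2. Preliminaries

**Definition 2.1.** The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in K$.

The hypotheses of [10] are:

$(A_1)$ $f(\cdot,y)$ is weakly upper semicontinuous for every $y\in K$;

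$(A_2)$ $f(x,\cdot)$ is convex and lower semicontinuous (equivalently, convex and weakly lower semicontinuous) for every $x\in K$.

Often the following consequence of $(A_1)$ suffices:

$(A_1')$ $f(\cdot,y)$ is upper semicontinuous in norm for every $y\in K$.

We use only textbook facts about Hilbert space. Closed convex sets are weakly closed, closed balls are weakly compact and weakly sequentially compact, and the norm is weakly lower semicontinuous. A nonempty closed convex set $C$ has a unique point $u$ of least norm, and $\langle u,x-u\rangle\ge0$ for $x\in C$. Equivalently,

$$\|x-u\|^2\le\|x\|^2-\|u\|^2\quad\forall x\in C.\tag{1}$$

**Proposition 2.2.** *Let $f$ be pseudomonotone and satisfy $(A_2)$. For every nonempty finite set $Y\subset K$ there is $x\in\operatorname{conv}Y$ with $f(y,x)\le0$ for all $y\in Y$.*

*Proof.* We use induction on $|Y|$, the case $|Y|=1$ being trivial. Let $x$ minimize the lower semicontinuous function $\max_{y\in Y}f(y,\cdot)$ on the compact set $\operatorname{conv}Y$. Suppose that the minimum $m$ is positive.

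Since $f(x,\cdot)$ is convex and vanishes at $x$, some $v\in Y$ has $f(x,v)\ge0$, and hence $f(v,x)\le0$. By induction, some $z\in\operatorname{conv}(Y\setminus\{v\})$ has $f(y,z)\le0$ for all $y\in Y\setminus\{v\}$. For $w=(1-t)x+tz$ with $0<t<1$, convexity gives

$$f(v,w)\le t f(v,z),\qquad f(y,w)\le(1-t)m\quad\forall y\in Y\setminus\{v\}.$$

For small $t$ both bounds are less than $m$, a contradiction. ■

## 3. Main results

Throughout this section, $f$ is pseudomonotone and satisfies $(A_1')$ and $(A_2)$, and $S\ne\emptyset$.

### 3.1. The inexact Tikhonov regularization

For $x^g\in K$, $\varepsilon>0$ and $\delta\ge0$, let $S_\delta(K,f_\varepsilon)$ be the set of all $x\in K$ such that

$$f_\varepsilon(x,y):=f(x,y)+\varepsilon\langle x-x^g,y-x\rangle\ge-\delta\quad\forall y\in K.\tag{2}$$

In the lemmas and proofs of this subsection we translate so that $x^g=0$. Put $R=\inf_{z\in S}\|z\|$, and for $0\le r\le R$ define

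$$K_r=\{y\in K:\|y\|\le r\},\qquad C_r=\{x\in K: f(y,x)\le0\ \ \forall y\in K_r\}.$$

The sets $C_r$ are closed and convex by $(A_2)$, contain $S$ by pseudomonotonicity, and shrink as $r$ grows. Let $u_r$ be the point of least norm in $C_r$.

**Lemma 3.1.** *For $0\le r\le R$ the following hold:*

a) *$\|u_r\|=r$, and $f(u_r,y)\ge0$ for all $y\in K_r$;*

b) *$\|x-u_r\|^2\le\|x\|^2-r^2$ for all $x\in C_r$.*

*Moreover, $r\mapsto u_r$ is continuous in norm, and $u_R\in S$.*

*Proof.* The sets $\{x\in K_r:f(y,x)\le0\}$, $y\in K_r$, are weakly compact. By Proposition 2.2 they have the finite intersection property. Hence $C_r$ meets $K_r$, and $\|u_r\|\le r$.

Let $y\in K$, and suppose that $y_t=(1-t)u_r+ty$ lies in $K_r$ for all small $t>0$. Since $u_r\in C_r$,

$$0=f(y_t,y_t)\le(1-t)f(y_t,u_r)+tf(y_t,y)\le tf(y_t,y),$$

so $f(u_r,y)\ge0$ by $(A_1')$. This applies to every $y\in K_r$. If $\|u_r\|<r$, it would apply to every $y\in K$, making $u_r$ a point of $S$ of norm less than $R$. This proves a), and b) follows from (1).

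By b), $\|u_s-u_r\|^2\le s^2-r^2$ for $r\le s\le R$, which gives continuity. Also by b), any sequence in $S$ whose norms tend to $R$ converges to $u_R$. Since $S$ is closed by $(A_1')$, we get $u_R\in S$. ■

**Lemma 3.2.** *For every $\varepsilon>0$ there is $r\in[0,R]$ such that $u_r\in S_0(K,f_\varepsilon)$.*

*Proof.* Consider the convex sets

$$N_r=\Big\{y\in K: f(u_r,y)+\frac\varepsilon2\big(\|y\|^2-r^2\big)<0\Big\},\qquad 0\le r\le R.$$

By Lemma 3.1 a), $N_r$ has no point of norm $r$. Being convex, it cannot contain points on both sides of the sphere of radius $r$. Therefore the sets

$$I=\{r:\ \|y\|<r\text{ for some }y\in N_r\},\qquad O=\{r:\ \|y\|>r\text{ for some }y\in N_r\}$$

are disjoint. Both are open in $[0,R]$, because $r\mapsto f(u_r,y)$ is upper semicontinuous for each fixed $y$. Clearly $0\notin I$, and $R\notin O$ because $u_R\in S$. As $[0,R]$ is connected, $I$ and $O$ cannot cover it. Thus $N_r=\emptyset$ for some $r$.

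Put $x=u_r$ and take any $y\in K$. For $0<t\le1$ the point $x+t(y-x)$ is not in $N_r$. Using $\|x\|=r$ and the convexity of $f(x,\cdot)$, we obtain

$$0\le tf(x,y)+\varepsilon t\langle x,y-x\rangle+\frac\varepsilon2t^2\|y-x\|^2.$$

Dividing by $t$ and letting $t\to0$ gives $f_\varepsilon(x,y)\ge0$. ■

The next statement contains [10, Theorem 3.4]. It also allows zero tolerances and parameter sequences that are not monotone.

**Theorem 3.3.** *Let $f$ be pseudomonotone and satisfy $(A_1)$ and $(A_2)$. Let $S\neq\emptyset$ and $x^g\in K$, and let*

$$\varepsilon_k>0,\qquad\delta_k\ge0,\qquad\varepsilon_k\to0,\qquad\delta_k/\varepsilon_k\to0.\tag{3}$$

a) *For all $\varepsilon>0$ and $\delta\ge0$, the set $S_\delta(K,f_\varepsilon)$ is nonempty and weakly compact. Each of its points $x$ satisfies*

$$\|x^g-x\|^2+\|x-\bar x\|^2\le\|x^g-\bar x\|^2+2\frac\delta\varepsilon\quad\forall\bar x\in S.\tag{4}$$

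b) *There is a unique point $x^*$ of $S$ nearest to $x^g$. It is the unique solution of $EP(S,g)$, where $g(x,y)=\langle x-x^g,y-x\rangle$. Every sequence with $x^k\in S_{\delta_k}(K,f_{\varepsilon_k})$ converges strongly to $x^*$.*

*Proof.* a) The set is nonempty by Lemma 3.2. For $\bar x\in S$, pseudomonotonicity gives $f(x,\bar x)\le0$. Hence (2) gives $\langle x,x-\bar x\rangle\le\delta/\varepsilon$, which is (4). In particular the set is bounded. It is weakly closed because $x\mapsto f(x,y)+\varepsilon\langle x,y\rangle-\varepsilon\|x\|^2$ is weakly upper semicontinuous for each $y$.

b) Put $x^*=u_R\in S$. Since $S\subset C_R$, Lemma 3.1 b) shows that $x^*$ is the only point of least norm in $S$, and that $\langle x^*,z-x^*\rangle\ge0$ for all $z\in S$. So $x^*$ solves $EP(S,g)$. If $z$ also solves it, adding $\langle z,x^*-z\rangle\ge0$ to the last inequality gives $z=x^*$.

By (4), the sequence $\{x^k\}$ is bounded. Hence (2) and (3) give

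$$\liminf_{k\to\infty}f(x^k,y)\ge0\quad\forall y\in K.\tag{5}$$

By $(A_1)$, every weak subsequential limit of $\{x^k\}$ lies in $S$, and so has norm at least $R$. Therefore $\liminf\|x^k\|\ge R$. Now (4) with $\bar x=x^*$ reads

$$\|x^k-x^*\|^2\le R^2-\|x^k\|^2+2\frac{\delta_k}{\varepsilon_k},$$

and the upper limit of the right side is at most $0$. ■

This completes the proof of the main theorem. The curve also gives a stronger convergence result.

**Proposition 3.4.** *Theorem 3.3 remains true with $(A_1')$ in place of $(A_1)$, provided that "weakly compact" is replaced by "closed and bounded".*

*Proof.* Assumption $(A_1)$ was used only for weak closedness in a) and in the argument following (5). Closedness in norm follows from $(A_1')$, so only convergence needs a new proof.

We claim that every $x\in S_\delta(K,f_\varepsilon)$ lies within $\sqrt{2\delta/\varepsilon}$ of the curve. Define $r\ge0$ by $r^2=\max\{\|x\|^2-2\delta/\varepsilon,\,0\}$. Then $r\le R$, by (4) with $\bar x=u_R$. If $r=0$, the claim holds because $u_0=0$. If $r>0$, then for $y\in K_r$,

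$$f(x,y)\ge\varepsilon\langle x,x-y\rangle-\delta\ge\frac\varepsilon2\big(\|x\|^2-\|y\|^2\big)-\delta\ge0.$$

So $x\in C_r$ by pseudomonotonicity, and Lemma 3.1 b) gives $\|x-u_r\|^2\le2\delta/\varepsilon$. The claim follows.

The curve is compact in norm. Hence every subsequence of $\{x^k\}$ has a further subsequence converging strongly to some $u_r$. By (5) and $(A_1')$ we have $u_r\in S$, which forces $r=R$. Thus $x^k\to u_R$. ■

**Remark 3.5.** The weakening is strict. On $K=\ell^2$, the bifunction $f(x,y)=\langle x,y-x\rangle/(1+\|x\|^2)$ is pseudomonotone, continuous and affine in $y$, and $0\in S$. It fails $(A_1)$: we have $e_1+e_n\rightharpoonup e_1$, while for $n\ge2$

$$f(e_1+e_n,-2e_1)=-\tfrac43>-\tfrac32=f(e_1,-2e_1).$$

### 3.2. The inexact proximal point algorithm

Given $x^0\in K$, the algorithm chooses at step $k\ge1$ any $x^k\in K$ satisfying

$$f(x^k,y)+c_k\langle x^k-x^{k-1},y-x^k\rangle\ge-\delta_k\quad\forall y\in K.\tag{6}$$

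The following statement contains [10, Theorems 3.8 and 3.9].

**Theorem 3.6.** *Let $f$ be pseudomonotone and satisfy $(A_1)$ and $(A_2)$, and let $S\ne\emptyset$. Suppose that $0<c_k\le c<\infty$, $\delta_k\ge0$ and $\sum_k\delta_k/c_k<\infty$.*

a) *At each step, the solution set of (6) and that of its exact version ($\delta_k=0$) are nonempty and weakly compact. Moreover,*

$$\|x^{k-1}-x^k\|^2+\|x^k-\bar x\|^2\le\|x^{k-1}-\bar x\|^2+2\frac{\delta_k}{c_k}\quad\forall\bar x\in S.\tag{7}$$

b) *The sequence $\{x^k\}$ converges weakly to a point of $S$. It converges strongly if some subsequence does, and in particular if $\dim\mathcal H<\infty$.*

*Proof.* Part a) is Theorem 3.3 a) with $x^g=x^{k-1}$ and $\varepsilon=c_k$.

For b), fix $\bar x\in S$ and put $a_k=\|x^k-\bar x\|^2+2\sum_{j>k}\delta_j/c_j$. Then (7) says that $\|x^k-x^{k-1}\|^2\le a_{k-1}-a_k$. Hence $\|x^k-\bar x\|$ converges and $x^k-x^{k-1}\to0$. Since $c_k\le c$ and $\delta_k\to0$, (6) implies (5). Thus all weak subsequential limits lie in $S$.

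If $z$ and $z'$ are two such limits, then

$$2\langle x^k,z-z'\rangle=\|x^k-z'\|^2-\|x^k-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Therefore $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. So the bounded sequence $\{x^k\}$ converges weakly to some $z\in S$. If a subsequence converges strongly, the convergent sequence $\|x^k-z\|$ has limit $0$. ■

## References

1. B. Alleche, V. D. Rădulescu and M. Sebaoui, The Tikhonov regularization for equilibrium problems and applications to quasi-hemivariational inequalities, *Optim. Lett.* **9** (2015), 483–503.
2. H. Ben-El-Mechaiekh, Intersection theorems for closed convex sets and applications, *Missouri J. Math. Sci.* **27** (2015), 47–63.
3. M. Bianchi and S. Schaible, Generalized monotone bifunctions and equilibrium problems, *J. Optim. Theory Appl.* **90** (1996), 31–43.
4. F. E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, *Proc. Nat. Acad. Sci. U.S.A.* **56** (1966), 1080–1086.
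5. B. V. Dinh, P. G. Hung and L. D. Muu, Bilevel optimization as a regularization approach to pseudomonotone equilibrium problems, *Numer. Funct. Anal. Optim.* **35** (2014), 539–563.
6. K. Fan, A minimax inequality and applications, in *Inequalities III*, Academic Press, New York, 1972, 103–113.
7. J. Fraysse, A simple proof of the existence of an equilibrium when the weak axiom holds, *J. Math. Econom.* **45** (2009), 767–769.
8. A. Granas and M. Lassonde, Some elementary general problems of convex analysis, *Topol. Methods Nonlinear Anal.* **5** (1995), 23–37.
9. P. G. Hung and L. D. Muu, The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions, *Nonlinear Anal.* **74** (2011), 6121–6129.
10. P. G. Hung and L. D. Muu, On inexact Tikhonov and proximal point regularization methods for pseudomonotone equilibrium problems, *Vietnam J. Math.* **40** (2012), 255–274.
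11. A. N. Iusem, G. Kassay and W. Sosa, On certain conditions for the existence of solutions of equilibrium problems, *Math. Program.* **116** (2009), 259–273.
12. A. N. Iusem and W. Sosa, On the proximal point method for equilibrium problems in Hilbert spaces, *Optimization* **59** (2010), 1259–1274.
13. P. Maćkowiak, The existence of equilibrium without fixed-point arguments, *J. Math. Econom.* **46** (2010), 1194–1199.
14. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
15. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.
16. J. K.-H. Quah, The existence of equilibrium when excess demand obeys the weak axiom, *J. Math. Econom.* **44** (2008), 337–343.
17. N. N. Tam, J. C. Yao and N. D. Yen, Solution methods for pseudomonotone variational inequalities, *J. Optim. Theory Appl.* **138** (2008), 253–273.
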